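# Popper's degree of corroboration suffices for identification in the limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Watson showed that an indexable family of languages is identifiable in the limit from text iff it has a recursive limiting corroboration function. He set aside Popper's probabilistic definition of corroboration, and the function in his proof awards an extra point to whichever hypothesis a given learner outputs.

We strengthen this characterisation in two ways. First, each hypothesis can be given one fixed rational degree of corroboration, which it keeps until it is refuted. Second, Popper's own formula can be used. Every identifiable family has computable exchangeable likelihoods under which the true hypothesis outgrows all its rivals uniformly, on every text. For any positive prior weights, the posterior probability of the truth then tends to 1 and Popper's formula eventually ranks it first. Exchangeability cannot be strengthened to independence.

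**Keywords:** Degree of Corroboration; Inductive Inference; Exchangeability.

## 1 Introduction

Popper advised us to prefer the best corroborated hypothesis, and he gave formulae for degree of corroboration in terms of probability [Po54, Po63]. We ask whether a learner who follows this advice can learn everything that is learnable.

Watson [Wa99, Theorem 2] answered this for an axiomatic notion of corroboration from which probability has been removed. His axioms allow the function simply to record the outputs of an existing learner, including any dependence on the order of the data. They therefore leave the question open for Popper's measure.

We prove that three much more restrictive kinds of corroboration each characterise identification in the limit, over every one-one hypothesis space:

- a fixed recursive ranking of the unrefuted hypotheses (Theorem 1);
- likelihood under computable exchangeable measures (Theorem 2);
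- Popper's formula, applied to a computable exchangeable probability (Theorem 3).

Theorem 2 is the central result. Its proof uses Theorem 1, and Theorem 3 is derived from it. Convergence is required on every text, so no exceptional set of probability zero is allowed.

The closest earlier results are two universality theorems for learners that need not be computable. One concerns plausibility orders [BGS19] and the other Bayesian priors [Ju93]. Theorem 1 makes the first effective. For learning from text, Theorem 2 strengthens the second by providing computability, exchangeability and freedom in the prior weights together.

Section 2 fixes notation, Section 3 recalls the definitions of Popper and Watson, and Section 4 gives a canonical learner. The characterisations are proved in Section 5. Section 6 shows by example where they cannot be improved, Section 7 discusses related work, and Section 8 concludes.

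## 2 Preliminaries

We identify strings with elements of $\mathbb N=\{0,1,\dots\}$. A *language* is a non-empty subset of $\mathbb N$, and $\subset$ denotes proper inclusion. For a finite sequence $\sigma$, we write $\sigma^+$ for its set of entries and $[\sigma]$ for its set of infinite extensions. We say that $\sigma$ *refutes* $L$ if $\sigma^+\not\subseteq L$.

A *text* for $L$ is an infinite sequence $t$ whose set of entries is $L$. Its first $m$ terms form $t_m$. The set of texts for $L$ is $Txt(L)$, and $L^\omega$ is the set of all infinite sequences over $L$.

An *indexing* of a class $\mathcal C$ is a finite or infinite list $\mathcal L=H_1,H_2,\dots$ of its members for which $x\in H_i$ is decidable uniformly in $i$ and $x$. Every indexable class has a one-one indexing, obtained by enumerating the r.e. set $\{i\mid(\forall j<i)\,H_j\ne H_i\}$.

**Definition 1 ([Go67])** *A machine $\mathcal M$ identifies $\mathcal C$ w.r.t. $\mathcal L$ if, for every $L\in\mathcal C$ and $t\in Txt(L)$, the outputs $\mathcal M(t_m)$ are eventually equal to one fixed $\mathcal L$-index of $L$. LIM-TXT is the collection of indexable classes identified by some machine w.r.t. some indexing.*

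The indexing is immaterial. To pass to another indexing $H'_1,H'_2,\dots$, output the least $j\le m$, if any, such that $H'_j$ and $H_{\mathcal M(t_m)}$ agree below $m$. **From now on $\mathcal L$ is an arbitrary one-one indexing of $\mathcal C$.**

We use the following theorem of Angluin.

**Fact ([An80, Theorem 1])** *$\mathcal C$ is identifiable w.r.t. $\mathcal L$ iff there is a procedure which, given $i$, enumerates a finite set $T_i\subseteq H_i$ such that no $j$ satisfies $T_i\subseteq H_j\subset H_i$.*

The sets $T_i$ are called *tell-tales*.

For a probability measure $P$ on $\mathbb N^\omega$ we write $P(\sigma)$ for $P([\sigma])$. The measure is *exchangeable* if permuting $\sigma$ never changes $P(\sigma)$. The law of independent draws from a distribution $\nu$ is $\nu^\omega$. A real-valued function is *computable* if its values can be effectively approximated to any given precision.

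We write $a^{(m)}=a(a+1)\cdots(a+m-1)$, with $a^{(0)}=1$. Since the harmonic series diverges,

$$0<a<b\quad\Longrightarrow\quad \frac{a^{(m)}}{b^{(m)}}=\prod_{s<m}\Big(1-\frac{b-a}{b+s}\Big)\ \text{ decreases to }0. \tag{1}$$

## 3 Degree of Corroboration

### 3.1 Popper's Definition

For a hypothesis $h$ and evidence $e$, Popper proposed the formulae

$$\frac{P(e\mid h)-P(e)}{P(e\mid h)+P(e)}\,\big(1+P(h)P(h\mid e)\big)\qquad\text{and}\qquad \frac{P(e\mid h)-P(e)}{P(e\mid h)-P(e\cap h)+P(e)}$$

(see [Po54] and [Po63] respectively). With $p=P(h)$ and $q=P(h\mid e)$ they become

$$\frac{(q-p)(1+pq)}{q+p}\qquad\text{and}\qquad\frac{q-p}{q+p-pq}.$$

Let $\Phi(p,q)$ be either one. On $(0,1]\times[0,1]$ it is continuously differentiable and has the sign of $q-p$. Moreover

$$\Phi(p,1)=1-p,\qquad q/2\le 1+\Phi(p,q)\le 3q/p. \tag{2}$$

The inequalities hold because $1+\Phi$ equals $q(2+p(q-p))/(q+p)$ in the first case and $q(2-p)/(q+p-pq)$ in the second.

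To apply $\Phi$ we must read the hypothesis $H_i$ as an event $h_i$. In the *exact reading*, $h_i=Txt(H_i)$. In the *all-statement reading*, $h_i=H_i^\omega$, which asserts only that every datum lies in $H_i$.

**Definition 2** *Fix a reading. A probability $P$ is* regular *if $P(h_i\cap[\sigma])>0$ whenever $\sigma$ does not refute $H_i$. Its* Popper function *is*

$$c_P(H_i,\sigma)=\begin{cases}-1&\text{if $\sigma$ refutes $H_i$}\\ \Phi\big(P(h_i),P(h_i\mid\sigma)\big)&\text{otherwise.}\end{cases}$$

### 3.2 Watson's Definition

A *corroboration function* in the sense of [Wa99] takes values in a set with a decidable partial order and satisfies these conditions.

1. $c(H,\sigma)=-1$ if $\sigma$ refutes $H$, and $c(H,\sigma)\ge0$ otherwise.
2. The empty sequence gives the value $0$.
3. Extending $\sigma$ does not lower $c(H,\sigma)$ unless it refutes $H$.
4. The *corroborability* $c(H)$, the largest limit of $c(H,t_m)$ over texts $t$ for $H$, satisfies $c(H)\ge c(H')$ when $H\subseteq H'$.

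Watson also lists the value $0$ for non-empty data that refute no hypothesis. The function in his proof of the characterisation does not obey this clause, and we omit it. It is vacuous when no string lies in every language.

He calls $c$ *limiting* if, on each text for a member of $\mathcal C$, one correct index eventually comes first, with ties going to the smaller index. His theorem states that $\mathcal C\in$ *LIM-TXT* iff some indexing of $\mathcal C$ has a recursive limiting corroboration function.

## 4 Learning with Corroboration

A Popper function is real-valued and can fall without a refutation. We therefore work with a notion that covers both definitions.

**Definition 3** *A* score *is a real function $c(H_i,\sigma)\ge-1$ which equals $-1$ exactly when $\sigma$ refutes $H_i$. We say that $H_i$* leads *on $\sigma$ if $c(H_i,\sigma)>c(H_j,\sigma)$ for all $j\ne i$. The score is* strongly limiting *if, for every $i$ and every $t\in Txt(H_i)$, $H_i$ leads on $t_m$ for all sufficiently large $m$.*

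The true hypothesis must beat all of its rivals from one common stage on.

**Lemma 1** *There is a canonical learner which identifies $\mathcal C$ w.r.t. $\mathcal L$, using approximations to any strongly limiting score as an oracle.*

**Proof**

On input $t_m$, obtain rationals $\hat c(i,k)$ within $2^{-m}$ of $c(H_i,t_k)$ for all $k\le m$ and all indices $i\le k$. Call $i$ a *winner at $k$* if $\hat c(i,k)>\hat c(j,k)+2^{1-m}$ for every other index $j\le k$. Output the winner at the largest $k$ that has one. If there is none, request more input.

Let $t\in Txt(H_i)$, and let $H_i$ lead on $t_k$ for all $k\ge k_0$, where $k_0\ge i$. No other index is ever a winner at any $k\ge k_0$. For all large $m$, $i$ is a winner at $k_0$. Hence the outputs converge to $i$.

□

The next lemma is the locking sequence argument of [BB75].

**Lemma 2** *If $c$ is strongly limiting, then each $L\in\mathcal C$ has a* locking sequence*: a finite sequence $\sigma_L$ over $L$ such that $L$ leads on every finite extension of $\sigma_L$ over $L$.*

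**Proof**

Otherwise, alternately extend to a sequence over $L$ on which $L$ does not lead, and append the next term of a fixed text for $L$. The result is a text for $L$ that violates Definition 3.

□

## 5 Characterising LIM-TXT in Learning with Corroboration

### 5.1 Static corroboration

**Definition 4** *A corroboration function is* static *if there are rationals $r_i\in(0,1)$ such that $c(H_i,\sigma)=r_i$ for every non-empty $\sigma$ that does not refute $H_i$.*

**Theorem 1** *$\mathcal C\in$ LIM-TXT iff there is a recursive, static, strongly limiting corroboration function over $\mathcal L$.*

**Proof**

($\Leftarrow$) Apply Lemma 1.

($\Rightarrow$) Let $T_i$ be the tell-tales given by Angluin's theorem. We construct a recursive sequence of rationals $r_i\in(0,1)$, and finite sets $Y_i$, such that

$$T_i\subseteq Y_i\subseteq H_i\qquad\text{and}\qquad(\forall j\ne i)\,[\,Y_i\subseteq H_j\Rightarrow r_j<r_i\,]. \tag{3}$$

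The following procedure puts membership questions to a language $L\in\mathcal C$ and writes one bit per stage. It keeps finite sets $Y$ and $Z$, both initially empty. Stage $s$ runs as follows.

1. Find the least $i_s$ with $Y\subseteq H_{i_s}$ and $Z\cap H_{i_s}=\emptyset$.
2. Look for the least $x\le s$ outside $Y\cup Z$ such that $x\notin H_{i_s}$ or $x$ enters $T_{i_s}$ within $s$ steps.
3. If $x$ exists and $x\in L$, add it to $Y$ and write $1$. If $x$ exists and $x\notin L$, add it to $Z$ and write $0$. If there is no such $x$, write $0$.

Step 1 terminates because the index of $L$ qualifies. The bits written before stage $s$ determine the current sets $Y,Z$ and the question asked at stage $s$. For $L=H_k$, let $b^k$ be the infinite sequence written, and let $Y_k,Z_k$ be the limits of $Y,Z$.

*$Y_k$ is finite, $T_k\subseteq Y_k\subseteq H_k$, and $Z_k=\mathbb N\setminus H_k$:* the sequence $i_s$ is non-decreasing and at most $k$, so it settles on some $i$. Each $x\in T_i\cup(\mathbb N\setminus H_i)$ is asked about at some stage. Indeed, from some stage on it is eligible until asked, and only finitely many smaller numbers can take precedence.

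Since $H_i$ agrees with every answer, $T_i\subseteq Y_k$ and $\mathbb N\setminus H_i\subseteq Z_k$. Thus $T_i\subseteq H_k\subseteq H_i$, which forces $i=k$. Once $i_s=k$, only members of $T_k$ enter $Y$. The claim follows.

*Choice of the $r_k$:* since $b^k$ determines $Z_k$, the sequences $b^k$ are distinct. They are uniformly recursive, so their lexicographic order is decidable. Choose $r_1,r_2,\dots$ in turn so that $r_k>r_j$ iff $b^k$ lexicographically precedes $b^j$.

*Condition (3) holds:* let $j\ne i$ and $Y_i\subseteq H_j$. At the first stage where $b^i$ and $b^j$ differ, both runs ask about the same $x$. If $b^i$ had a $1$ there, then $x\in Y_i\subseteq H_j$ and $b^j$ would have a $1$ too. So $b^i$ precedes $b^j$.

Now let $c(H_i,\sigma)$ be $0$ for empty $\sigma$, $-1$ if $\sigma$ refutes $H_i$, and $r_i$ otherwise. By (3), $H_i$ leads on every non-empty $\sigma$ with $Y_i\subseteq\sigma^+\subseteq H_i$. Also by (3), $H_i\subset H_j$ implies $r_i>r_j$, which gives condition 4 of Section 3.2. Conditions 1–3 are immediate.

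□

**Corollary 1** *Every $\mathcal C\in$ LIM-TXT has a recursive limiting corroboration function which depends on $\sigma$ only through $\sigma^+$, and for which $H\subset H'$ implies $c(H)>c(H')$.*

Watson calls functions that depend only on $\sigma^+$ *natural*. His Theorem 4 associates them with set-driven learning, which is strictly weaker than *LIM-TXT* [LZ94]. Corollary 1 shows that naturalness alone does not imply set-driven learnability. The number of hypotheses inspected by his canonical learner grows with the length of the input, so that learner need not be set-driven when $c$ is natural.

### 5.2 Exchangeable likelihoods

**Definition 5** *A* separating family *over $\mathcal L$ is a sequence of probability measures $P_i$ on $\mathbb N^\omega$ such that, for every $i$:*

1. *$P_i(Txt(H_i))=1$, and $P_i(\sigma)>0$ whenever $\sigma$ does not refute $H_i$;*
2. *for every $t\in Txt(H_i)$,*

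$$\lim_{m\to\infty}\ \sup_{j\ne i}\ \frac{P_j(t_m)}{P_i(t_m)}=0.$$

**Theorem 2** *$\mathcal C\in$ LIM-TXT iff there is a separating family over $\mathcal L$ such that every $P_i$ is exchangeable and $(i,\sigma)\mapsto P_i(\sigma)$ is computable.*

Each $P_j$ will mix two measures. The first comes from a Pólya urn whose total weight encodes $r_j$, and it makes the truth beat each fixed rival. To obtain uniformity in $j$, the urn receives only a small share of the mass. The remainder goes to a very skewed distribution $\nu_j$, chosen to fit the texts of earlier hypotheses badly.

**Proof**

($\Leftarrow$) The score which equals $P_i(\sigma)$ when $H_i$ is unrefuted is computable and strongly limiting. Apply Lemma 1.

($\Rightarrow$) Take $T_i$, $Y_i$ and $r_i$ as in (3). Put

$$\beta_j=2-r_j\in(1,2),\qquad \alpha(x)=2^{-x-1}.$$

If each $x$ occurs $n_x$ times in $\sigma$, put

$$R(\sigma)=\prod_{x\in\sigma^+}\alpha(x)^{(n_x)}.$$

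In Steps 1–4 we fix $j$ and construct $P_j$.

*Step 1: listing $H_j$.* For each $i<j$, search in parallel for an element of $H_j\setminus H_i$ and for an element of $T_i\setminus H_j$. One search succeeds, since otherwise $T_i\subseteq H_j\subset H_i$. If the first search succeeds first, call the element found $g_i$. In particular, $g_i$ is defined whenever $T_i\subseteq H_j$.

List $H_j$ without repetition as $x_1,x_2,\dots$, as follows.

- First comes the largest of the $g_i$, or $\min H_j$ if none is defined.
- Next come the $g_i$ in order of $i$, omitting repeats.
- Last come the remaining elements of $H_j$ in increasing order.

The list may be finite. Its first two parts form the *head*, whose length we call $k_j$. No entry of the head exceeds $x_1$. If $H_j\not\subseteq H_i$, let $l(j,i)$ be the first position whose entry lies outside $H_i$. By construction,

$$i<j\ \text{ and }\ T_i\subseteq H_j\quad\Longrightarrow\quad l(j,i)\le\min(i+1,\,k_j). \tag{4}$$

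*Step 2: the distribution $\nu_j$.* For the positions $h$ of the list, define

$$v_1=\frac12,\qquad v_h=\frac{v_{h-1}^{\,h+1}\,\alpha(x_1)\cdots\alpha(x_h)}{4^h\,h!}\quad(h\ge2),$$

$$w(x_1,\dots,x_h)=\frac{h!}{v_h^{\,h+1}\,\alpha(x_1)\cdots\alpha(x_h)}.$$

The rationals $v_h$ and $w(x_1,\dots,x_h)$ depend only on the tuple $(x_1,\dots,x_h)$, and not otherwise on $j$. The $v_h$ decrease, and $v_h\le\min(4^{-h},\alpha(x_h))$ for $h\ge2$.

Let $\nu_j(x_h)=v_h$ for $h\ge2$, and give the remaining mass to $x_1$. Then $\nu_j$ has support $H_j$, and $\nu_j(x_h)\ge v_h$ for all $h$. For a finite set $D\subset H_j$ with $d$ elements, put

$$W_j(D)=\frac{(d+1)!}{(1-\nu_j(D))^{d+2}}\prod_{x\in D}\frac{\nu_j(x)}{\alpha(x)}.$$

Call $D$ *initial* if $D=\{x_1,\dots,x_d\}$, where $d=0$ is allowed. In that case $1-\nu_j(D)\ge v_{d+1}$, so

$$W_j(D)\le w(x_1,\dots,x_{d+1}). \tag{5}$$

If $D$ is not initial, let $x_h$ be its last element in the list. Some earlier entry is missing from $D$. Hence $h\ge2$, $d\le h-1$ and $1-\nu_j(D)\ge v_{h-1}$, so

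$$W_j(D)\le\frac{h!}{v_{h-1}^{\,h+1}}\cdot\frac{v_h}{\alpha(x_1)\cdots\alpha(x_h)}=4^{-h}. \tag{6}$$

At most $2^{h-1}$ sets have last element $x_h$. So (5) and (6) give, whenever $H_j\not\subseteq H_i$,

$$\sum_{D\subseteq H_i\cap H_j,\ D\text{ finite}}W_j(D)\ \le\ A(j,i):=1+\sum_{h\le l(j,i)}w(x_1,\dots,x_h). \tag{7}$$

We need one more estimate. Let $a=(a_x)_{x\in D}$ range over vectors of positive integers, and let $|a|$ be the sum of the entries. Then

$$\sum_a\,(|a|+1)!\prod_{x\in D}\frac{\nu_j(x)^{a_x}}{\alpha(x)^{(a_x)}}\ \le\ W_j(D). \tag{8}$$

To see this, use $\alpha(x)^{(a_x)}\ge\alpha(x)\,(a_x-1)!$ and group the terms by $e=|a|-d$. By the multinomial theorem, the left side is at most

$$\Big(\prod_{x\in D}\frac{\nu_j(x)}{\alpha(x)}\Big)\sum_{e\ge0}\frac{(d+1+e)!}{e!}\,\nu_j(D)^e.$$

This equals $W_j(D)$ by the negative binomial series.

*Step 3: the urn measure $Q_j$.* Take a Pólya urn [BM73] with a colour of weight $\alpha(x)$ for each $x\in H_j$. Add one colour $*$ of weight

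$$\gamma_j=\beta_j-\sum_{x\in H_j}\alpha(x)\in(0,2).$$

Each draw picks a colour with probability proportional to its weight, and then adds $1$ to that weight. Replace each $*$ in the resulting sequence by an independent draw from $\nu_j$. Let $Q_j$ be the law of the sequence so obtained.

Let $\sigma$ be a sequence over $H_j$ with length $m$ and counts $n_x$. Summing over the number $a_x$ of occurrences of $x$ that came from a $*$, we get

$$Q_j(\sigma)=\frac1{\beta_j^{(m)}}\sum_{0\le a_x\le n_x}\gamma_j^{(|a|)}\prod_{x\in\sigma^+}\binom{n_x}{a_x}\alpha(x)^{(n_x-a_x)}\,\nu_j(x)^{a_x}. \tag{9}$$

In particular $Q_j$ is exchangeable. The term $a=0$ gives

$$Q_j(\sigma)\ge R(\sigma)/\beta_j^{(m)}. \tag{10}$$

For an upper bound, let $0<z\le1$. The quotient $s/(z+s-1)$ is non-increasing for $s\ge1$. So for integers $0\le b\le n$,

$$\binom nb\frac{z^{(n-b)}}{z^{(n)}}=\frac1{b!}\prod_{s=n-b+1}^{n}\frac{s}{z+s-1}\ \le\ \frac1{b!}\prod_{s=1}^{b}\frac{s}{z+s-1}=\frac1{z^{(b)}}.$$

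Apply this to each factor in (9), and use $\gamma_j^{(|a|)}\le2^{(|a|)}=(|a|+1)!$. Group the vectors $a$ by their support $D$ and apply (8). For $\sigma^+\subset H_j$ this yields

$$Q_j(\sigma)\le\frac{R(\sigma)}{\beta_j^{(m)}}\sum_{D\subseteq\sigma^+}W_j(D). \tag{11}$$

For the same $\sigma$, the single term $a_x=n_x$ of (8), with $D=\sigma^+$, yields

$$\nu_j^\omega(\sigma)\le\frac{R(\sigma)}{2^{(m)}}\,W_j(\sigma^+). \tag{12}$$

*Step 4: the measure $P_j$.* Define

$$\varepsilon_j=\frac{2^{-j}}{1+\sum_{h\le k_j}w(x_1,\dots,x_h)},\qquad P_j=(1-\varepsilon_j)\,\nu_j^\omega+\varepsilon_j\,Q_j.$$

This measure is exchangeable. By (4),

$$i<j\ \text{ and }\ T_i\subseteq H_j\quad\Longrightarrow\quad\varepsilon_jA(j,i)\le2^{-j}. \tag{13}$$

*The family is computable:* from $j$ we can compute the head, $\varepsilon_j$, and the position of any given $x\in H_j$. The series defining $\nu_j(x_1)$ and $\gamma_j$ converge effectively, since the elements $x>N$ contribute at most $\sum_{x>N}\alpha(x)=2^{-N-1}$. The sum in (9) is finite. If $\sigma$ refutes $H_j$, which is decidable, then $P_j(\sigma)=0$.

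*Condition 1 of Definition 5 holds:* positivity follows from (10). Both components of $P_j$ produce only elements of $H_j$. Let $x\in H_j$. It occurs almost surely under $\nu_j^\omega$. The urn never draws it with probability $\prod_{s\ge0}\big(1-\alpha(x)/(\beta_j+s)\big)=0$. Hence $P_j(Txt(H_j))=1$.

*Condition 2 of Definition 5 holds:* fix $i$ and $t\in Txt(H_i)$. Choose $m_0$ so that $t_{m_0}^+$ contains $Y_i$, and either equals $H_i$ or has more than $i$ elements. Let

$$J=\{j\ne i\mid Y_i\subseteq H_j\}.$$

For $j\in J$, (3) gives $\beta_j>\beta_i$ and $T_i\subseteq H_j$. The latter implies $H_j\not\subseteq H_i$.

Let $\sigma=t_m$ with $m\ge m_0$, and let $j\ne i$ satisfy $P_j(\sigma)>0$. Then $j\in J$ and $\sigma^+\subseteq H_i\cap H_j\subset H_j$. We claim that $W_j(\sigma^+)\le B$ for a constant $B$ independent of $j$ and $m$. There are three cases.

- If $j<i$, then $W_j(\sigma^+)\le A(j,i)$ by (7). There are only finitely many such $j$.
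- If $j>i$ and $\sigma^+$ is not initial in the list of $H_j$, then $W_j(\sigma^+)\le1$ by (6).
- Suppose $j>i$ and $\sigma^+=\{x_1,\dots,x_d\}$. By (4), $d+1\le l(j,i)\le\min(i+1,k_j)$. Thus $d\le i$, and so $\sigma^+=H_i$ by the choice of $m_0$. The entries $x_1,\dots,x_{d+1}$ lie in the head, so each is at most $x_1\le\max H_i$. Only finitely many tuples $(x_1,\dots,x_{d+1})$ are therefore possible, and (5) gives a bound.

This proves the claim. By (10), $P_i(\sigma)\ge\varepsilon_iR(\sigma)/\beta_i^{(m)}$. Together with (7), (11) and (12), this gives

$$\frac{P_j(\sigma)}{P_i(\sigma)}\ \le\ \frac1{\varepsilon_i}\left(B\,\frac{\beta_i^{(m)}}{2^{(m)}}+\varepsilon_jA(j,i)\,\frac{\beta_i^{(m)}}{\beta_j^{(m)}}\right).$$

The first term in the bracket does not depend on $j$, and tends to $0$ by (1). Fix $N\ge i$. For each of the finitely many $j\in J$ with $j\le N$, the second term tends to $0$ by (1). For $j\in J$ with $j>N$, it is at most $2^{-N}$ by (1) and (13). Therefore

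$$\limsup_{m\to\infty}\ \sup_{j\ne i}\frac{P_j(t_m)}{P_i(t_m)}\le\frac{2^{-N}}{\varepsilon_i}.$$

Since $N$ is arbitrary, the limit is $0$.

□

A *positive mixture* of the $P_k$ is a measure $P=\sum_k\pi_kP_k$ with every $\pi_k>0$ and $\sum_k\pi_k=1$.

**Corollary 2** *Let $P$ be any positive mixture of a separating family, and let $t\in Txt(H_i)$. There are numbers $\eta_m\to0$ such that*

$$P(E\mid t_m)\le\eta_mP(E) \tag{14}$$

*for every union $E$ of sets $Txt(H_k)$ with $k\ne i$. In particular $P(Txt(H_i)\mid t_m)\to1$.*

**Proof**

Put $\eta_m=\pi_i^{-1}\sup_{k\ne i}P_k(t_m)/P_i(t_m)$. The sets $Txt(H_k)$ are disjoint, and $P(Txt(H_k))=\pi_k$. For $k\ne i$,

$$P(Txt(H_k)\mid t_m)=\frac{\pi_kP_k(t_m)}{P(t_m)}\le\frac{\pi_kP_k(t_m)}{\pi_iP_i(t_m)}\le\eta_m\pi_k.$$

Now sum over $k$.

□

### 5.3 Popper functions

**Theorem 3** *$\mathcal C\in$ LIM-TXT iff there is a computable, regular, exchangeable probability $P$ whose Popper function over $\mathcal L$, in the exact reading, is computable and strongly limiting.*

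*Moreover, for every positive mixture $P$ of a separating family, $c_P$ is strongly limiting in both readings, and $c_P(H_i,t_m)\to1-P(h_i)$ on every text $t$ for $H_i$.*

**Proof**

($\Leftarrow$) Apply Lemma 1.

($\Rightarrow$) Mix the family of Theorem 2 with weights $2^{-k}$, or with equal weights if $\mathcal C$ is finite. The mixture is computable and exchangeable. In the exact reading, $P(h_i)=\pi_i$, and $P(h_i\mid\sigma)=\pi_iP_i(\sigma)/P(\sigma)$ for unrefuted $H_i$. So $c_P$ is computable. It remains to prove the second assertion.

Let $P$ be any positive mixture of a separating family. It is regular in both readings, by condition 1 of Definition 5. Up to a null set,

$$h_j=\bigcup_{k\in S_j}Txt(H_k),$$

where $S_j=\{j\}$ in the exact reading and $S_j=\{k\mid H_k\subseteq H_j\}$ in the all-statement reading.

Fix $t\in Txt(H_i)$ and take $\eta_m$ from Corollary 2. Write $p_j=P(h_j)$ and $q_j=P(h_j\mid t_m)$. Applying (14) to the complement of $h_i$ gives $1-q_i\le\eta_m(1-p_i)$. Hence $c_P(H_i,t_m)\to1-p_i$ by (2). Also, once $\eta_m<1$ we have $q_i\ge p_i$, and so $c_P(H_i,t_m)\ge0$.

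*$H_i$ beats every $H_j$ with $i\notin S_j$:* once $\eta_m<1$, (14) gives $q_j<p_j$. So $c_P(H_j,t_m)<0$.

*$H_i$ beats every $H_j$ with $i\in S_j$ and $j\ne i$:* here $S_i\subset S_j$. By (14),

$$p_j=p_i+a,\qquad q_j=q_i+b,\qquad\text{where }a>0\text{ and }0\le b\le\eta_ma.$$

By (2), $\partial\Phi/\partial p=-1$ along the line $q=1$. By compactness there are $\delta,M>0$, depending only on $p_i$, such that $\partial\Phi/\partial p\le-1/2$ and $|\partial\Phi/\partial q|\le M$ on $[p_i,1]\times[1-\delta,1]$. Once $\eta_m<\min(\delta,1/(2M))$, both $(p_i,q_i)$ and $(p_j,q_j)$ lie in this rectangle, and

$$\Phi(p_j,q_j)-\Phi(p_i,q_i)\le-a/2+M\eta_ma<0.$$

Neither threshold on $\eta_m$ depends on $j$. So $H_i$ leads on $t_m$ for all large $m$.

□

The limit $1-P(h_i)$ is the corroborability that Popper assigns to $h_i$. Thus the true hypothesis approaches its greatest possible degree of corroboration on every text.

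**Corollary 3** *For an arbitrary countable class of languages, the following are equivalent:*

1. *some learner, not necessarily computable, identifies it from text;*
2. *it has a separating family of exchangeable measures;*
3. *some regular exchangeable probability has a strongly limiting Popper function.*

*Either reading may be used in 3.*

**Proof**

For $1\Rightarrow2$, relativise Angluin's theorem and Theorems 1 and 2 to an oracle that computes the learner and a one-one listing of the class. Theorem 3 gives $2\Rightarrow3$, and Lemma 1 gives $3\Rightarrow1$.

□

## 6 Examples

We give two examples that mark the limits of these results. In both, $a_s$, $b_{k,s}$ and $d_k$ are distinct strings, effectively coded. We put $A=\{a_0,a_1,\dots\}$ and $A_k=\{a_0,\dots,a_k\}$.

**Example 1** *Exchangeability cannot be replaced by independence.* Let $\mathcal C$ consist of $A$ and the languages

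$$B_k=A_k\cup\{b_{k,s}\mid s\in\mathbb N\},\qquad F_{k,s,y}=A_k\cup\{b_{k,0},\dots,b_{k,s}\}\cup\{a_y\}\quad(y>k).$$

Neither $A$ nor any $B_k$ has a proper subset in $\mathcal C$, and each finite member is its own tell-tale. So $\mathcal C\in$ *LIM-TXT*.

For each $L\in\mathcal C$, let $P_L=\mu_L^\omega$, where $\mu_L$ is any distribution with support $L$. Let $P$ be any positive mixture of these measures. We claim that none of the following scores is strongly limiting: the likelihood $P_L(\sigma)$, the posterior $P(Txt(L)\mid\sigma)$, and $c_P$ in either reading.

Suppose one of them is, and take locking sequences $\sigma_L$ from Lemma 2. Let $L$ be $A$ or some $B_k$, and let $F$ be a finite member containing $\sigma_L^+$. Then

$$\mu_F(x)\le\mu_L(x)\quad\text{for all }x\in L\cap F. \tag{15}$$

Otherwise $P_L(\tau)/P_F(\tau)\to0$ as $\tau$ runs through the extensions of $\sigma_L$ by more and more copies of $x$. Since $L$ has no proper subset in $\mathcal C$, in either reading

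$$\frac{P(h_L\mid\tau)}{P(h_F\mid\tau)}\le\frac{\pi_LP_L(\tau)}{\pi_FP_F(\tau)}\to0.$$

Thus $F$ overtakes $L$ under each of the scores, using (2) in the case of $c_P$. This contradicts the choice of $\sigma_L$, and (15) follows.

Choose $k$ with $\sigma_A^+\subseteq A_k$. Choose $s$ so that $G=A_k\cup\{b_{k,0},\dots,b_{k,s}\}$ contains $\sigma_{B_k}^+$. As $\mu_{B_k}(G)<1$, there is $y>k$ with $\mu_A(a_y)<1-\mu_{B_k}(G)$. For $F=F_{k,s,y}$, (15) gives

$$1=\mu_F(G)+\mu_F(a_y)\le\mu_{B_k}(G)+\mu_A(a_y)<1,$$

a contradiction.

**Example 2** *Two limits of the all-statement reading.* Let $\mathcal C$ consist of $A$ and the languages

$$F_{s,n}=A_s\cup\{b_{s,n}\},\qquad E_k=\{d_k\}\cup\{a_s\mid\text{machine $k$ does not halt within $s$ steps}\}.$$

Only the $E_k$ can have proper subsets in $\mathcal C$, and $\{d_k\}$ is a tell-tale for $E_k$. So $\mathcal C\in$ *LIM-TXT*.

Let $P$ be any probability that is regular in the all-statement reading. Put $u=P(A^\omega)$ and $u_s=P(A_s^\omega)$. Regularity gives $u_s<u$. For fixed $s$ the events $F_{s,n}^\omega\setminus A_s^\omega$ are pairwise disjoint, so

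$$P(F_{s,n}^\omega\setminus A_s^\omega)\to0\quad\text{as }n\to\infty. \tag{16}$$

*The numbers $r_i$ of Theorem 1 cannot be taken to be $1-P(H_i^\omega)$.* By (16), every finite sequence over $A$ leaves unrefuted some $F_{s,n}$ that is less probable than $A$. So preferring the least probable unrefuted all-statement fails for every regular $P$. By Theorem 3, preferring the best corroborated one succeeds for a suitable $P$.

*If $c_P$ is strongly limiting in this reading, then the numbers $P(H_i^\omega)$ compute the halting problem.* Let $\sigma$ be a locking sequence for $A$. We first show that $P(A_s^\omega\cap[\sigma])=0$ for every $s$.

If not, Lévy's zero-one law gives $z\in A_s^\omega\cap[\sigma]$ with $P(A_s^\omega\mid z_m)\to1$. Then

$$\Phi\big(u_s,P(A_s^\omega\mid z_m)\big)\to1-u_s>1-u=\lim_m c_P(A,z_m).$$

Fix $m$, at least the length of $\sigma$, for which the left side exceeds $c_P(A,z_m)$. By (16) and the continuity of $\Phi$, we have $c_P(F_{s,n},z_m)>c_P(A,z_m)$ for large $n$. This contradicts the choice of $\sigma$.

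It follows that $u_s\le u-\theta$ for all $s$, where $\theta=P(A^\omega\cap[\sigma])>0$. The events $E_k^\omega\setminus A^\omega$ are pairwise disjoint, so all but finitely many have probability below $\theta/2$. For each such $k$:

- $P(E_k^\omega)<u-\theta/2$ if machine $k$ halts;
- $P(E_k^\omega)\ge u$ if it does not.

A rational threshold and a finite table now decide halting from approximations to $P(E_k^\omega)$. So in the all-statement reading, the probabilities that enter Popper's formula cannot in general be computable.

## 7 Belief Revision, Bayesianism and Induction

Baltag, Gierasimczuk and Smets [BGS16, BGS19] prove that every learnable space can be learned by conditioning on a fixed plausibility order. They also show that non-well-founded orders are sometimes necessary. Without its recursiveness, condition (3) is their *linear separation*, and the existence of such an order is their result. Their construction in [BGS16] uses inclusion relations between hypotheses, which are undecidable for indexable families in general. The contribution of Theorem 1 is to compute an order from membership tests and an enumeration of the tell-tales. Lu [Lu26] uses a related comparison of transcripts to characterise prediction from labelled data with finitely many mistakes.

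Juhl [Ju93] shows that every solvable problem of a general type is solved by conditionalisation on some prior, and that the corresponding statement fails for computable agents. Osherson, Stob and Weinstein [OSW88] had earlier shown that Bayesian constraints can restrict computable learners. Theorem 2 and Corollary 2 show that no such loss occurs for indexable families presented by text, when the likelihoods may be chosen. The likelihoods can even be exchangeable, and one choice serves for all positive prior weights. We know of no earlier result of this kind, with or without computability, nor of a universality theorem for Popper's formulae.

Learning from stochastic text [An88, VC17, KMV24] assumes that the data are sampled from a distribution, and obtains success almost surely or with high probability. Our measures serve only to score hypotheses, and an adversary chooses the order and the repetitions of the data. Example 1 shows that this freedom defeats independent models. The urn that we use instead is classical [BM73], and its prediction rule belongs to the tradition of Carnap's inductive methods [Ca52].

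## 8 Conclusions and Future Work

Watson's characterisation of *LIM-TXT* remains true when corroboration is restricted to a fixed recursive ranking. It also remains true when corroboration is measured by exchangeable likelihood or by either of Popper's formulae. One canonical learner serves in all three cases.

Our probabilities are built for the class to be learned, and they give each hypothesis positive weight. We make no claim that they are logical probabilities in Popper's philosophical sense.

Two questions remain. Example 1 shows that the classes with separating families of independent, identically distributed measures do not exhaust *LIM-TXT*, and a combinatorial description of them would be of interest. It would also be useful to extend Theorem 2 to noisy text, where a single adverse datum should lower a likelihood without reducing it to zero.
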